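\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\HH{\mathbb H}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\cU{\mathcal U}
\def\fA{\mathfrak A}
\def\fB{\mathfrak B}
\def\eps{\varepsilon}

\begin{document}

\title{Existence of $\eps$-Nash Equilibria and Stable Maximum Principles for Convection--Diffusion SPDE Games with Compact Control Sets and Scalar Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
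\maketitle

\begin{abstract}
We consider nonzero-sum games in open-loop controls for a convection--diffusion SPDE on the line, driven by one Brownian motion. The operator is uniformly elliptic with coefficients that are only measurable in space. The players act on the diffusivity, the velocity, the source and the noise. The control sets are compact and convex, and the data are continuously differentiable in the state and the controls, with standard growth. The maximum principles of Agram and Zougar describe an equilibrium when one is given, and verify a candidate under joint convexity. We prove that for every horizon and every $\eps>0$ there is an $\eps$-Nash equilibrium in which each player draws one of finitely many controls at time zero. No convexity of the costs, monotonicity or nondegeneracy of the noise is assumed. Players whose costs are convex in their own controls need not randomize. We also extend both maximum principles to approximate equilibria, the sufficient one under weaker convexity, and show that the first-order Hamiltonian conditions can always be met by pure controls up to an arbitrarily small error. Examples show that, in general, one cannot take $\eps=0$, omit the randomization, or allow unbounded control sets.
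\end{abstract}

\section{Introduction}

Heat and mass transport in a composite medium under random forcing is described by a parabolic stochastic partial differential equation (SPDE) with discontinuous coefficients. When several agents with different objectives act on the medium, one obtains a nonzero-sum stochastic differential game. We study $N$ players with controls $u=(u_1,\dots,u_N)$ and the state equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
dY(t,x)&=\big[\cA_{u(t)}Y(t,x)+\kappa(t,x,Y(t,x),u(t))\big]dt+\sigma(t,x,Y(t,x),u(t))\,dB(t),\\
Y(0,x)&=\xi(x),\qquad (t,x)\in[0,T]\times\R,
\end{aligned}\right.
\end{equation}
where $B$ is a real Brownian motion and
\[
\cA_u=\frac{\rho(x)}2\frac d{dx}\Big(a(x,u)\frac d{dx}\Big)+b(x,u)\frac d{dx}.
\]
Player $i$ chooses $u_i$, adapted to $B$, in order to minimize
\begin{equation}\label{cost}
J^i(u)=\E\Big[\int_0^T\!\!\int_\R L^i(t,x,Y(t,x),u(t))\frac{dx}{\rho(x)}\,dt+\int_\R g^i(x,Y(T,x))\frac{dx}{\rho(x)}\Big].
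\end{equation}
The basic example is a two-phase material, in which $\rho,a,b$ are constant in $x$ on each half-line.

This game was introduced, for two players, by Agram and Zougar \cite{AZ}. They give a necessary and a sufficient maximum principle. Both are conditional: the first starts from a Nash equilibrium, and the second from a solution of a fully coupled forward--backward system. Neither object is shown to exist in general. The sufficient principle also requires joint convexity of the Hamiltonians in state and controls. This is restrictive when the operator is controlled, because the control then multiplies the state. The maximum principles for a single controller \cite{Ben,OPZ,DM,FHT,LZ,CFVZ} are conditional in the same sense.

Existence for the coupled system, or for an open-loop equilibrium, is usually obtained on short horizons \cite{Ant}, under monotonicity \cite{Ham,BH}, with nondegenerate noise \cite{Del}, or under a diagonal structure \cite{HL}. The $\alpha$-potential method (see \cite{HS} and its references) gives approximate equilibria with an error determined by the game. Mixed strategies are used in \cite{BG,BLQ,Sir} for players who react to the state or to the opponent. Closest in spirit to the present paper is the approximate solvability of forward--backward SDEs introduced by Ma and Yong \cite{MY}.

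Our aim is to complete the maximum principles of \cite{AZ} by existence statements that need none of these structural conditions. A \emph{lottery profile} $\mu$ lets each player draw, privately and independently at time zero, one of finitely many admissible controls. Its \emph{Nash gap} $\cN_i(\mu)$ is the most that player $i$ can gain by an arbitrary admissible deviation. Its \emph{residual} $\cR_i(\mu)$ measures the violation of the first-order Hamiltonian condition. Both are defined in Section~\ref{sec:ham}.

\begin{theorem}[Main result]\label{main}
Assume Hypotheses \ref{h1}--\ref{h3}. In particular, the control sets are compact and convex, and the filtration is that of the real Brownian motion $B$. Let $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] \emph{Sufficiency.} For pure controls $u$, $\cN_i(u)\le\cR_i(u)$ if $J^i$ is convex in $u_i$, or if the convexity assumptions of \cite{AZ} hold at $u$.
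\item[(ii)] \emph{Necessity.} For lottery profiles, $\cN_i(\mu^n)\to0$ implies $\cR_i(\mu^n)\to0$.
\item[(iii)] \emph{Solvability.} There are pure controls $u^n$ with $\cR_i(u^n)\to0$ for all $i$.
\item[(iv)] \emph{Existence without convexity.} For every $\eps>0$ there is a lottery profile $\mu$ with $\cN_i(\mu)\le\eps$ and $\cR_i(\mu)\le\eps$ for all $i$. It can be chosen so that every player $i$ for whom $J^i$ is convex in $u_i$ uses a single control.
\end{enumerate}
\end{theorem}

For vanishing gap or residual, (i) and (ii) give the two principles of \cite{AZ} in our setting. Their approximate form follows the idea of near-optimality of Zhou \cite{Zhou}. The principal result is (iv). We know of no earlier result of this generality for open-loop nonzero-sum games with controlled noise, even for SDEs.

The difficulty is that sets of adapted controls are not strongly compact, while the costs are not weakly continuous. Discretization on a deterministic grid meets an obstacle: a player who controls the noise can exploit the way in which the opponents' later actions depend on $B$ inside a grid interval. We use instead the random walk embedded in $B$, as Kifer \cite{Kif} does for game options. Every function of this walk is a stochastic integral whose integrand is exactly constant between steps. This leads to (iii). For (iv) we prove two further facts. First, the opponents' lottery can be replaced by a sample of bounded size, uniformly over all deviations; this is an analogue, for a noncompact set of deviations, of the sampling argument for finite games \cite{LMM}. Second, against such a sample, a deviation in continuous time is asymptotically no better than one along the walk. Here we mollify a value function, following Krylov \cite{Kry}.

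Section 2 treats the state equation and its uniform approximation. Section 3 introduces the Hamiltonian system and proves the four parts of Theorem \ref{main} in order. Section 4 contains applications to heat regulation and the examples that delimit the result.

\section{The Controlled Convection--Diffusion SPDE}

Let $(B_t)_{t\ge0}$ be a real Brownian motion and $(\cF_t)$ its augmented filtration.

\subsection{Setting and assumptions}

Let $\cU_i$ be the set of predictable processes on $[0,T]$ with values in $U_i\subset\R^{m_i}$. Put $U=\prod_iU_i\subset\R^m$ and $\cU=\prod_i\cU_i$. The index $-i$ refers to all players other than $i$.

\begin{hypothesis}[Controls and operator]\label{h1}
Each $U_i$ is nonempty, compact and convex. The functions $\rho,a,b$ are measurable in $x$, and $a,b$ are $C^1$ in $u$. For some $0<\lambda\le\Lambda$,
\[
\lambda\le\rho,a\le\Lambda,\qquad |b|,|a_u|,|b_u|\le\Lambda\qquad\text{on }\R\times U.
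\]
\end{hypothesis}

\begin{hypothesis}[Source and noise]\label{h2}
We have $\xi\in L^2(\R)$. The functions $\kappa,\sigma$ may be random. They are jointly measurable, predictable in $(t,\omega)$, and $C^1$ in $(y,u)$. For some $0\le\vartheta\in L^2(\R)$,
\[
|\kappa_y|+|\sigma_y|\le C,\qquad |\kappa|+|\sigma|+|\kappa_u|+|\sigma_u|\le C(\vartheta(x)+|y|).
\]
\end{hypothesis}

\begin{hypothesis}[Costs]\label{h3}
The $L^i$ have the same measurability and differentiability. The $g^i$ are jointly measurable, $\cF_T$-measurable in $\omega$, and $C^1$ in $y$. Moreover,
\[
|L^i_y|+|g^i_y|\le C(\vartheta(x)+|y|),\qquad |L^i|+|L^i_u|+|g^i|\le C(\vartheta(x)+|y|)^2.
\]
\end{hypothesis}

These hypotheses are in force in Sections 2 and 3. Compared with \cite{AZ}, we require compact control sets and make the bounds on derivatives explicit. We also use $\vartheta$ in place of $1$ in the growth bounds, so that the coefficients are square integrable on $\R$.

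\paragraph{Notation.} Let $\HH=L^2(\R,\rho^{-1}dx)$, with norm $\|\cdot\|$, and $V=H^1(\R)\subset\HH\subset V^*$. The operator is defined by
\[
\langle\cA_uy,z\rangle=-\frac12\int_\R a(x,u)y'z'\,dx+\int_\R b(x,u)y'z\,\frac{dx}{\rho},\qquad y,z\in V.
\]
For a separable Hilbert space $E$, let $\cL^r(E)$ be the predictable elements of $L^r([0,T]\times\Omega;E)$. Let $\cL^{2,1}(E)$ be the space of predictable processes with finite norm $(\E(\int_0^T\|X\|_Edt)^2)^{1/2}$. We write
\[
\|y\|_{\mathcal Y}^2=\E\sup_{t\le T}\|y(t)\|^2+\|y\|^2_{\cL^2(V)}.
\]
The coefficients are regarded as maps between these Hilbert spaces. For example, $(y,u)\mapsto\cA_uy$ maps $V\times U$ to $V^*$, and $(y,u,q)\mapsto\sigma_y(t,\cdot,y,u)q$ maps $\HH\times U\times\HH$ to $\HH$. All such maps used below are continuous, by dominated convergence along subsequences. When needed, they are extended to $u\in\R^m$ through the projection onto $U$.

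\subsection{A splitting of the operator}

\begin{lemma}\label{split}
There is a self-adjoint operator $D\ge0$ on $\HH$ with form domain $V$ and an orthonormal basis of eigenvectors, $De_j=\lambda_je_j$, such that
\[
|\langle(\cA_u+D)y,z\rangle|\le\theta|y|_D|z|_D+C(|y|_D+\|y\|)\|z\|,\qquad u\in U,\ y,z\in V.
\]
Here $|y|_D^2=\langle Dy,y\rangle$ and $\theta=1-\lambda/\Lambda<1$.
\end{lemma}

\begin{proof}
Let $D_0$ be the operator of the closed form $\frac\Lambda2\int y'z'dx$ on $V$. Put $D=\lceil D_0\rceil$ by functional calculus. Its spectrum consists of integers, so it has an eigenbasis, and $0\le D-D_0\le1$. The estimate follows from
\[
\langle(\cA_u+D)y,z\rangle=\tfrac12\int(\Lambda-a)y'z'dx+\langle by'+(D-D_0)y,z\rangle.\qedhere
\]
\end{proof}

We give $V$ the equivalent norm $(\|y\|^2+|y|_D^2)^{1/2}$. Then $(e_j)$ is an orthogonal basis of each of $V$, $\HH$ and $V^*$.

\subsection{The forward SPDE: existence and uniqueness}

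We use the standard linear theory and It\^o's formula for the squared norm \cite[Chapter 4]{LR}, \cite{Ben,OPZ}. For $f_1\in\cL^2(V^*)$, $f_2\in\cL^2(\HH)$, $y_0\in\HH$ and $\phi\in L^2(\cF_T;\HH)$, the equations
\begin{align}
dy&=(-Dy+f_1)\,dt+f_2\,dB,& y(0)&=y_0,\label{linF}\\
-dp&=(-Dp+f_1+f_2)\,dt-q\,dB,& p(T)&=\phi\label{linB}
\end{align}
have unique variational solutions, with $y$ and $p$ continuous in $\HH$. They satisfy
\begin{align}
\|y\|_{\mathcal Y}&\le C\big(\|y_0\|+\|f_1\|_{\cL^2(V^*)}+\|f_2\|_{\cL^2(\HH)}\big),\label{estF}\\
\|p\|_{\mathcal Y}+\|q\|_{\cL^2(\HH)}&\le C\big(\|\phi\|_{L^2(\Omega;\HH)}+\|f_1\|_{\cL^2(V^*)}+\|f_2\|_{\cL^{2,1}(\HH)}\big).\label{estB}
\end{align}
The weaker norm of $f_2$ in \eqref{estB} comes from using $\E\int|\langle f_2,p\rangle|dt\le\|f_2\|_{\cL^{2,1}}\|p\|_{\mathcal Y}$ in the energy estimate.

For $u\in\cU$ and $z\in\cL^2(V)$, let $\Gamma_uz$ be the solution of \eqref{linF} with
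\[
y_0=\xi,\qquad f_1=(\cA_u+D)z+\kappa(z,u),\qquad f_2=\sigma(z,u).
\]

\begin{lemma}\label{forward}
For an equivalent norm on $\cL^2(V)$, the maps $\Gamma_u$ are contractions, uniformly in $u$. Hence \eqref{state} has a unique variational solution $Y^u$, and
\begin{equation}\label{lip}
\|Y^u\|_{\mathcal Y}\le C,\qquad \|Y^v-Y^u\|_{\mathcal Y}\le C\|v-u\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
For $K\ge1$ put $\|y\|_K^2=\E\int_0^Te^{-Kt}(K\|y\|^2+2|y|_D^2)dt$. Let $z$ be the difference of two inputs and $y$ the difference of their images. It\^o's formula and Lemma \ref{split} give
\[
\|y\|_K^2\le(\theta+CK^{-1/2})\|z\|_K\|y\|_K+CK^{-1}\|z\|_K^2 .
\]
Thus $\|y\|_K\le(\theta+C'K^{-1/2})\|z\|_K$, and we take $K$ large. In $\cL^2(V)$ it follows that $\|Y^u\|\le C\|\Gamma_u0\|$ and
\begin{equation}\label{pert}
\|Y^v-Y^u\|_{\cL^2(V)}\le C\|\Gamma_vY^u-\Gamma_uY^u\|_{\cL^2(V)}.
\end{equation}
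Together with \eqref{estF} and the bounds on the derivatives, this proves \eqref{lip}.
\end{proof}

\subsection{Uniform approximation of the state}

We need three kinds of approximation, each uniform over a family of controls. The following notion treats them together.

Fix an index set. Let $\fA$ be a unital algebra of uniformly bounded families $(X_\iota)$ of real predictable processes. Let $\fB$ be a unital algebra of uniformly bounded families of real random variables. A \emph{simple} $E$-valued family is a finite sum $\sum_jX^jx_j$ with $X^j\in\fA$ and $x_j\in E$. We denote by $\fA^1(E)$, $\fA^2(E)$ and $\fA^{2,1}(E)$ the closures of the simple families for the supremum over $\iota$ of the norms of $\cL^1(E)$, $\cL^2(E)$ and $\cL^{2,1}(E)$. The spaces $\fB^r(E)$ are defined in the same way from $L^r(\Omega;E)$. We omit $E$ when it is finite-dimensional.

\begin{definition}
The pair $(\fA,\fB)$ is a \emph{scheme} if:
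\begin{itemize}
\item[(S1)] elements of $\cL^2(\R)$ and $L^2(\cF_T)$, viewed as constant families, lie in $\fA^2$ and $\fB^2$ respectively;
\item[(S2)] for $X\in\fA$, the families $\int_0^\cdot X\,dt$ and $\int_0^\cdot X\,dB$ lie in $\fA^2$, and their values at $T$ lie in $\fB^2$.
\end{itemize}
The scheme is \emph{two-sided} if, in addition:
\begin{itemize}
\item[(S3)] for $\phi\in\fB$ and $\mathsf M_t=\E[\phi|\cF_t]=\mathsf M_0+\int_0^tZ\,dB$, we have $\mathsf M\in\fA^2$ and $Z\in\fA^{2,1}$.
\end{itemize}
\end{definition}

By continuity, (S2) and (S3) extend to $X\in\fA^2$ and $\phi\in\fB^2$.

\paragraph{The full scheme.} The index is $u\in\cU$, and $\fA,\fB$ contain all uniformly bounded families.

\paragraph{The cylindrical scheme.} The index is again $u\in\cU$. An \emph{elementary function} is a finite sum of products $\mathbf 1_{[0,s]}(t)P(u)$ with $P$ a polynomial. An \emph{elementary integral} is a finite-dimensional process
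\begin{equation}\label{elem}
X^u_t=\int_0^t\beta(s,u(s))\,ds+\int_0^t\gamma(s,u(s))\,dB_s,
\end{equation}
where the components of $\beta,\gamma$ are elementary. The algebra $\fB$ consists of the families $f(X_T^u)$, and $\fA$ is spanned by the families $\varphi(t,u(t))f(X_t^u)$. Here $X$ and $\varphi$ are elementary and $f$ is bounded and Lipschitz.

\paragraph{The binary scheme.} The index is $n\ge1$. Put $h=T/n$, $\tau_0=0$, and
\[
\tau_{k+1}=\inf\{t>\tau_k:|B_t-B_{\tau_k}|=\sqrt h\},\quad I_k=(\tau_k,\tau_{k+1}],\quad\zeta_{k+1}=B_{\tau_{k+1}}-B_{\tau_k}.
\]
Let $\cG_k=\sigma(\zeta_1,\dots,\zeta_k)$. Let $\cP_n$ be the finite $\sigma$-algebra on $[0,T]\times\Omega$ generated by the predictable sets $\{\omega\in A,\ t\in I_k\}$, with $A\in\cG_k$ and $k<n$. The algebras $\fA$ and $\fB$ consist of the uniformly bounded sequences that are respectively $\cP_n$- and $\cG_n$-measurable for all but finitely many $n$.

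The length $|I_k|$ is independent of $\cF_{\tau_k}$, has mean $h$, and satisfies $\E|I_k|^r=C_rh^r$. By Doob's inequality, for $\cF_{\tau_j}$-measurable $x_j$ with $|x_j|\le1$,
\begin{equation}\label{doob}
\E\max_{k\le n}\Big|\sum_{j<k}x_j(|I_j|-h)\Big|^2\le Ch.\qquad\text{In particular,}\quad\E\max_{k\le n}|\tau_k-kh|^2\le Ch.
\end{equation}

\begin{lemma}\label{schemes}
These three pairs are schemes. The full and binary schemes are two-sided.
\end{lemma}

\begin{proof}
\emph{Full scheme.} A single square-integrable element, or a family bounded in $L^4$, is a uniform $L^2$-limit of its truncations. This gives (S1) and (S2). In (S3), $\mathsf M$ is bounded, and the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{trunc}
\|Z\mathbf 1_{\{|Z|>R\}}\|_{\cL^{2,1}}\le R^{-1}\Big\|\int_0^TZ^2dt\Big\|_{L^2(\Omega)}\le CR^{-1}\|\phi\|_\infty^2 .
\end{equation}

For the other schemes, it suffices by density to check (S1) for variables $f(B_{s_1},\dots,B_{s_l})$ with $f$ bounded and Lipschitz, and for their products with $\mathbf 1_{(s,s']}(t)$, where $s_j\le s$.

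\emph{Cylindrical scheme.} Property (S1) holds because $B_{t\wedge s_j}$ is an elementary integral. For (S2), take a partition $(t_j)$ and replace $f(X_t)$ by $f(X_{t_j})$ on $(t_j,t_{j+1}]$. The $\cL^2$ error tends to zero with the mesh, uniformly in $u$. The stochastic integral becomes
\[
\sum_jf(X_{t\wedge t_j})\int_0^t\mathbf 1_{(t_j,t_{j+1}]}(s)\varphi(s,u(s))\,dB_s .
\]
Both $X_{t\wedge t_j}$ and the last factors are elementary integrals. Truncating the last factors proves (S2). The time integral is treated in the same way.

\emph{Binary scheme.} Suppose a sequence is bounded in $L^4$ and differs from a $\cP_n$-measurable sequence by a term tending to zero in measure. By truncation, it lies in $\fA^2$. The analogous criterion holds for $\fB^2$.

For (S1), replace $B_{s_j}$ by $B_{\tau_{\lfloor s_j/h\rfloor}}$ and $\mathbf 1_{(s,s']}$ by $\sum_{k<n}\mathbf 1_{\{s<kh\le s'\}}\mathbf 1_{I_k}$, and use \eqref{doob}.

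For (S2), let $X_n=x_k$ on $I_k$, with $x_k$ bounded and $\cG_k$-measurable. On $I_k$, the stochastic integral differs from $\sum_{j<k}x_j\zeta_{j+1}$ by $O(\sqrt h)$. The time integral differs from $h\sum_{j<k}x_j$ by a term that vanishes by \eqref{doob}. At time $T$ use the same sums with $k=n$, together with $\E|\tau_n-T|\to0$.

For (S3), each $\zeta_k$ takes only two values. Hence a $\cG_n$-measurable variable has the form
\[
\phi_n=\E\phi_n+\sum_{k<n}z_k\zeta_{k+1},\qquad z_k\ \ \cG_k\text{-measurable}.
\]
Therefore $Z_n=\sum_{k<n}z_k\mathbf 1_{I_k}$ is $\cP_n$-measurable, and \eqref{trunc} gives $Z\in\fA^{2,1}$. On $I_k$, the bounded martingale $\mathsf M_n$ differs from its $\cG_k$-measurable value at $\tau_k$ by at most $\sqrt h|Z_n|$. This tends to zero in $\cL^2$, so $\mathsf M\in\fA^2$.
\end{proof}

\begin{lemma}[Superposition]\label{super}
Fix a scheme, $X\in\fA^2(E)$ and $r\in\{1,2\}$. Let $\Phi(t,\omega,x)\in E'$ be predictable in $(t,\omega)$ and continuous in $x\in E$, with $\|\Phi\|^r\le C(1+\|x\|^2)$. Then:
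\begin{enumerate}
\item[(a)] $\|\Phi(X')-\Phi(X_\iota)\|_{\cL^r}\to0$ as $\|X'-X_\iota\|_{\cL^2}\to0$, uniformly in $\iota$ and $X'\in\cL^2(E)$;
\item[(b)] $\Phi(X)\in\fA^r(E')$.
\end{enumerate}
The same holds for $\fB$, with $\Phi$ being $\cF_T$-measurable in $\omega$.
\end{lemma}

\begin{proof}
A simple family takes its values in a compact set. Hence the $\|X_\iota\|^2$ are uniformly integrable. Given $\eta>0$, there are also compact sets $K_j$ such that, for every $\iota$, the set $\{\operatorname{dist}(X_\iota,K_j)>1/j\}$ has measure at most $\eta2^{-j}$. Thus, outside a set of measure $\eta$, $X_\iota$ lies in the compact set $K=\bigcap_{j\ge1}\{\operatorname{dist}(\cdot,K_j)\le1/j\}$.

For every $(t,\omega)$, the quantity $\sup_{x\in K,\|x'\|\le\delta}\|\Phi(x+x')-\Phi(x)\|$ tends to zero with $\delta$. Choose $\delta$ so that it is at most $\eta$ outside a set of measure $\eta$. Then $\|\Phi(X')-\Phi(X_\iota)\|\le\eta$ outside a set of measure $2\eta+\delta^{-2}\|X'-X_\iota\|_{\cL^2}^2$. On that set, its $r$-th power is at most $C(1+\|X_\iota\|^2+\|X'-X_\iota\|^2)$. Uniform integrability now gives (a).

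By (a), it suffices to prove (b) for simple $X$, with values in a compact subset $K$ of a finite-dimensional space. The restriction of $\Phi$ to $K$ is a bounded predictable map into the separable space $C(K;E')$. By the Weierstrass theorem, it is an $L^r$-limit in that space of finite sums of terms $c(t,\omega)P(x)x'$, with $c$ bounded, $P$ a polynomial and $x'\in E'$. Since $P(X)\in\fA$ and $c\in\fA^2$, (b) follows. The proof for $\fB$ is identical.
\end{proof}

\begin{lemma}\label{stabF}
Fix a scheme and a family of admissible controls $u\in\fA^2$. Then $Y^u\in\fA^2(V)$ and $Y^u(T)\in\fB^2(\HH)$.
\end{lemma}

\begin{proof}
First consider \eqref{linF} with $f_1\in\fA^2(V^*)$ and $f_2\in\fA^2(\HH)$. The projections onto the span of $e_1,\dots,e_l$ converge to the identity uniformly on each simple family, hence on each family in the closure. By \eqref{estF}, we need only consider one coordinate:
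\[
y^j(t)=e^{-\lambda_jt}\Big(y_0^j+\int_0^te^{\lambda_js}f_1^j\,ds+\int_0^te^{\lambda_js}f_2^j\,dB\Big).
\]
By (S2) and Lemma \ref{super}, $y\in\fA^2(V)$ and $y(T)\in\fB^2(\HH)$.

Lemma \ref{super} now shows that $\Gamma_u$ preserves $\fA^2(V)$. Its iterates starting from $0$ converge to $Y^u$ uniformly in the index, so $Y^u\in\fA^2(V)$. The claim on $Y^u(T)$ follows from $Y^u=\Gamma_uY^u$.
\end{proof}

\begin{corollary}\label{reduce}
For every $i$ and $\eps>0$ there are an elementary integral $X$ and a bounded Lipschitz function $f$ such that
\[
\sup_{u\in\cU}|J^i(u)-\E f(X^u_T)|\le\eps .
\]
\end{corollary}

\begin{proof}
In the cylindrical scheme, the family of all controls is simple. By Lemmas \ref{stabF} and \ref{super}, the running cost, integrated in $x$, lies in $\fA^1$, and the terminal cost lies in $\fB^1$. By (S2), the variable under the expectation in \eqref{cost} lies in $\fB^1$.
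\end{proof}

\section{The Game}

\subsection{Hamiltonian system, Nash gap and residual}\label{sec:ham}

For $y,p\in V$, $q\in\HH$ and $u\in U$, define
\[
\cH^i(t,y,u,p,q)=\langle\cA_uy+\kappa(t,y,u),p\rangle+\langle\sigma(t,y,u),q\rangle+\int_\R L^i(t,x,y(x),u)\frac{dx}\rho .
\]
This is the Hamiltonian of \cite{AZ}, integrated in space. Its derivatives are
\begin{align*}
\partial_y\cH^i&=\cA_u^*p+\kappa_yp+\sigma_yq+L^i_y\ \in V^*,\\
\partial_{u_i}\cH^i&=-\frac12\int a_{u_i}y'p'\,dx+\int\big(b_{u_i}y'p+\kappa_{u_i}p+\sigma_{u_i}q+L^i_{u_i}\big)\frac{dx}\rho .
\end{align*}
They are continuous in $(y,u,p,q)$, with linear and quadratic growth respectively. The adjoint equation of player $i$ is
\begin{equation}\label{adj}
-dp^i=\partial_y\cH^i(t,Y^u,u,p^i,q^i)\,dt-q^i\,dB,\qquad p^i(T)=g^i_y(Y^u(T)).
\end{equation}
We put $G_i(u)(t)=\partial_{u_i}\cH^i(t,Y^u(t),u(t),p^i(t),q^i(t))$.

\begin{lemma}\label{stabB}
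Equation \eqref{adj} has a unique solution, bounded in $\cL^2(V)\times\cL^2(\HH)$ uniformly in $u$. For a two-sided scheme and a family of admissible controls $u\in\fA^2$,
\[
p^i\in\fA^2(V),\qquad q^i\in\fA^{2,1}(\HH),\qquad G_i(u)\in\fA^1 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma'_u(\bar p,\bar q)$ solve \eqref{linB} with
\[
\phi=g^i_y(Y^u(T)),\qquad f_1=(\cA_u^*+D)\bar p+\kappa_y\bar p+L^i_y,\qquad f_2=\sigma_y\bar q .
\]
Use the norm $\|(p,q)\|_K^2=\E\int_0^Te^{Kt}(K\|p\|^2+2|p|_D^2+\|q\|^2)dt$. For differences of inputs and of images, It\^o's formula and Lemma \ref{split} give
\begin{align*}
\|(p,q)\|_K^2&\le\E\int_0^Te^{Kt}\big(2\theta|p|_D|\bar p|_D+C(|p|_D+\|p\|)\|\bar p\|+C\|p\|\|\bar q\|\big)dt\\
&\le(\theta+CK^{-1/2})\|(p,q)\|_K\|(\bar p,\bar q)\|_K .
\end{align*}
For large $K$, the $\Gamma'_u$ are uniform contractions. This proves the first claim.

Next consider \eqref{linB} with $\cF_T$-measurable $\phi\in\fB^2(\HH)$, $f_1\in\fA^2(V^*)$ and $f_2\in\fA^{2,1}(\HH)$. By \eqref{estB}, we may replace $f_2$ by a simple family, absorb it into $f_1$, and reduce to one coordinate as before. Write
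\[
\mathsf M_t=\E\Big[e^{-\lambda_jT}\phi^j+\int_0^Te^{-\lambda_js}f_1^jds\,\Big|\,\cF_t\Big]=\mathsf M_0+\int_0^tZ\,dB .
\]
Then $p^j(t)=e^{\lambda_jt}(\mathsf M_t-\int_0^te^{-\lambda_js}f_1^jds)$ and $q^j(t)=e^{\lambda_jt}Z_t$. Multiplication by $e^{\lambda_jt}$, or by $\sigma_y(Y^u,u)$, preserves the classes $\fA^{2,1}$: it is bounded on $\cL^{2,1}$, and Lemma \ref{super} applies when the other factor is simple. Thus (S2) and (S3) give $(p,q)\in\fA^2(V)\times\fA^{2,1}(\HH)$, and $\Gamma'_u$ preserves this class. The iterates converge uniformly, so $(p^i,q^i)$ belongs to it.

Finally, replace $q^i$ in $G_i(u)$ by a simple family $\tilde q$. The result lies in $\fA^1$ by Lemma \ref{super}. The error in $\cL^1$ is at most $C\|q^i-\tilde q\|_{\cL^{2,1}}(1+\|Y^u\|_{\mathcal Y})$, which can be made uniformly small.
\end{proof}

\begin{lemma}\label{cont}
The maps $J^i:\cU\to\R$ and $G_i:\cU\to\cL^1$ are bounded and uniformly continuous for the $\cL^2$ distance. For fixed $u$ and $v=(v_i,u_{-i})$,
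\begin{equation}\label{grad}
J^i(v)-J^i(u)=\E\int_0^TG_i(u)\cdot(v_i-u_i)\,dt+o(\|v-u\|_\infty).
\end{equation}
\end{lemma}

\begin{proof}
Boundedness follows from the uniform bounds above. Apply Lemmas \ref{stabF} and \ref{stabB} to the family of all controls in the full scheme. The following limits are taken as $\|v-u\|_{\cL^2}\to0$ and are uniform in $u$.

By Lemma \ref{super}(a), \eqref{estF} and \eqref{pert}, $Y^v-Y^u\to0$ in $\cL^2(V)$. A second use of Lemma \ref{super}(a) and \eqref{estF} gives convergence in $\mathcal Y$. Hence $J^i(v)-J^i(u)\to0$.

Let $(p,q)$ be the adjoint pair of $u$. The data $\phi,f_1$ of $\Gamma'_v(p,q)$ converge to those of $\Gamma'_u(p,q)$ by Lemma \ref{super}(a). The same holds for $f_2$ in $\cL^{2,1}$, after approximating $q$ by a simple family. By \eqref{estB} and the contraction property, the difference of the adjoint pairs tends to zero in $\cL^2(V)\times\cL^2(\HH)$. Then $G_i(v)-G_i(u)\to0$ in $\cL^1$ by Lemma \ref{super}(a), together with the Cauchy--Schwarz inequality for the term $\langle\sigma_{u_i},q\rangle$.

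For \eqref{grad}, put $\widetilde Y=Y^v-Y^u$ and $\mathbf g(y)=\int g^i(x,y(x))\rho^{-1}dx$. Abbreviate $\cH(y,v)=\cH^i(t,y,v,p,q)$. It\^o's formula for $\langle p,\widetilde Y\rangle$ gives
\begin{equation}\label{incr}
\begin{aligned}
J^i(v)-J^i(u)={}&\E\big[\mathbf g(Y^v(T))-\mathbf g(Y^u(T))-\langle g^i_y(Y^u(T)),\widetilde Y(T)\rangle\big]\\
&+\E\int_0^T\big[\cH(Y^v,v)-\cH(Y^u,u)-\langle\partial_y\cH(Y^u,u),\widetilde Y\rangle\big]dt .
\end{aligned}
\end{equation}
Write the differences as integrals of derivatives along segments. As $\|v-u\|_\infty\to0$, the derivatives $g^i_y$, $\partial_y\cH$ and $\partial_{u_i}\cH$ on these segments converge to their values at $(Y^u,u)$, in $L^2(\Omega;\HH)$, $\cL^2(V^*)$ and $\cL^1$ respectively. Since $\|\widetilde Y\|_{\mathcal Y}\le C\|v-u\|_\infty$, \eqref{grad} follows.
\end{proof}

A \emph{lottery profile} is a product $\mu=\mu_1\otimes\dots\otimes\mu_N$ of finitely supported probability measures on the sets $\cU_i$. Pure controls are identified with Dirac masses. We extend $J^i$ and $G_i$ to lotteries by averaging, and define
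\begin{align*}
\cN_i(\mu)&=J^i(\mu)-\inf_{v\in\cU_i}J^i(v,\mu_{-i}),\\
\cR_i(\mu)&=\int_{\cU_i}\Big(\E\int_0^T\max_{\nu\in U_i}G_i(u_i,\mu_{-i})(t)\cdot(u_i(t)-\nu)\,dt\Big)\mu_i(du_i).
\end{align*}
Both are nonnegative. The profile is an \emph{$\eps$-Nash equilibrium} if $\cN_i(\mu)\le\eps$ for all $i$. For pure $u$, the equality $\cR_i(u)=0$ is the variational inequality of \cite{AZ}: almost everywhere, $\partial_{u_i}\cH^i\cdot(\nu-u_i(t))\ge0$ for all $\nu\in U_i$. It holds in particular under the minimum condition of that paper.

\subsection{Sufficient condition}

\begin{theorem}[Stable sufficient maximum principle]\label{suff}
Let $u\in\cU$, and assume one of the following:
\begin{itemize}
\item[(C1)] $J^i(\cdot,u_{-i})$ is convex;
\item[(C2)] $g^i$ is convex in $y$, and $(y,\nu)\mapsto\cH^i(t,y,(\nu,u_{-i}(t)),p^i(t),q^i(t))$ is convex for a.e.\ $(t,\omega)$.
\end{itemize}
Then $\cN_i(u)\le\cR_i(u)$.
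\end{theorem}

\begin{proof}
Using \eqref{grad} under (C1), or \eqref{incr} under (C2), we obtain
\begin{equation}\label{tangent}
J^i(v,u_{-i})-J^i(u)\ge\E\int_0^TG_i(u)\cdot(v-u_i)\,dt,\qquad v\in\cU_i .
\end{equation}
The right side is at least $-\cR_i(u)$.
\end{proof}

The convexity assumptions of \cite{AZ} imply (C2). If (C2) holds at every $u$, then $J^i$ is convex in $u_i$ by \eqref{tangent}. Section \ref{sec:hidden} gives a game in which (C1) always holds and (C2) never holds for the player who controls the diffusivity.

\subsection{Necessary condition}

\begin{theorem}[Stable necessary maximum principle]\label{nec}
There is a function $\varpi$, depending only on the data, with $\varpi(s)\to0$ as $s\downarrow0$, such that every lottery profile satisfies
\[
\cR_i(\mu)\le s^{-1}\cN_i(\mu)+\varpi(s),\qquad0<s\le1 .
\]
\end{theorem}

\begin{proof}
Let $d=\operatorname{diam}U$ and
\[
\varpi(s)=d\,\max_i\sup\{\|G_i(u)-G_i(v)\|_{\cL^1}:\|u-v\|_\infty\le sd\}.
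\]
By Lemma \ref{cont}, $\varpi(s)\to0$. Fix $u_i$ in the support of $\mu_i$. Let $w$ be a predictable maximizer in the definition of $\cR_i$, and put $u_i^r=u_i+r(w-u_i)$. By \eqref{grad},
\begin{align*}
J^i(u_i,\mu_{-i})-\inf_vJ^i(v,\mu_{-i})&\ge\int_0^s\E\int_0^TG_i(u_i^r,\mu_{-i})\cdot(u_i-w)\,dt\,dr\\
&\ge s\Big(\E\int_0^TG_i(u_i,\mu_{-i})\cdot(u_i-w)\,dt-\varpi(s)\Big).
\end{align*}
Integrate with respect to $\mu_i$.
\end{proof}

\subsection{Approximate solvability of the Hamiltonian system}

Let $\cU_i^n$ be the set of $\cP_n$-measurable elements of $\cU_i$, and $\cU^n=\prod_i\cU_i^n$. These are compact convex subsets of finite-dimensional spaces.

\begin{theorem}\label{solv}
There are $u^n\in\cU^n$ and predictable processes $\eta_i^n\to0$ in $\cL^1$ such that, for all $i$ and a.e.\ $(t,\omega)$,
\begin{equation}\label{VI}
(G_i(u^n)+\eta^n_i)\cdot(\nu-u_i^n)\ge0\qquad\text{for all }\nu\in U_i .
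\end{equation}
In particular, $\cR_i(u^n)\to0$. If each $J^i$ is convex in $u_i$, then $u^n$ is an exact Nash equilibrium for the costs $J^i(u)+\E\int_0^T\eta_i^n\cdot u_i\,dt$.
\end{theorem}

\begin{proof}
Let $\Pi_n$ be conditional expectation onto $\cP_n$, and $G=(G_1,\dots,G_N)$. By Lemma \ref{cont}, the map $u\mapsto\operatorname{proj}_U(u-\Pi_nG(u))$ is continuous from $\cU^n$ to itself. Brouwer's theorem gives a fixed point $u^n$. It satisfies \eqref{VI} with $\eta^n=\Pi_nG(u^n)-G(u^n)$.

The sequence $(u^n)$ is simple in the binary scheme. By Lemma \ref{stabB}, the $\cL^1$ distance from $G(u^n)$ to the $\cP_n$-measurable processes tends to zero. Since $\Pi_n$ is an $\cL^1$ contraction, $\|\eta^n\|_{\cL^1}$ is at most twice that distance. By \eqref{VI}, $\cR_i(u^n)\le\operatorname{diam}(U)\|\eta^n\|_{\cL^1}$. The last claim follows from \eqref{tangent} and \eqref{VI}.
\end{proof}

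\subsection{Existence of approximate equilibria without convexity}

Without convexity, first-order conditions do not control large deviations from a strategy. The next two lemmas do. Fix a player $i$, an elementary integral \eqref{elem} and a bounded Lipschitz function $f$. Put
\[
j(v,w)=\E f(X_T^{v,w}),\qquad v\in\cU_i,\ w\in\cU_{-i}.
\]

\begin{lemma}[Sampling]\label{sample}
For every $\eps>0$ there is an integer $M$ with the following property. For each finitely supported probability $\pi$ on $\cU_{-i}$, there are $w^1,\dots,w^M$ in its support such that
\[
\sup_{v\in\cU_i}\Big|\int j(v,w)\,\pi(dw)-\frac1M\sum_{l=1}^Mj(v,w^l)\Big|\le\eps .
\]
\end{lemma}

\begin{proof}
Let $r=(r_1,\dots,r_M)$ be independent symmetric signs, independent of $B$. Write $\mathbf E$ for expectation over both $r$ and $B$. For a family $\mathsf I=(\mathsf I^{v,w})$ of real processes, define
\[
\Delta_M(\mathsf I)^2=\sup\,\mathbf E\Big|\frac1M\sum_{l=1}^Mr_l\,c_l\,\mathsf I_t^{v(r),w^l}\Big|^2 .
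\]
The supremum is over $t\le T$, all maps $v:\{\pm1\}^M\to\cU_i$, all $w^l\in\cU_{-i}$, and all $\cF_T$-measurable $c_l$ with $|c_l|\le1$. Only $v$ may depend on $r$.

Call $\mathsf I$ an \emph{iterated integral} if it is obtained from the constant $1$ by finitely many operations of the form
\[
\mathsf I\mapsto\mathsf K=\int_0^\cdot\mathsf I_s\varphi(s,v_s)\psi(w_s)\,ds\qquad\text{or}\qquad\mathsf I\mapsto\mathsf K=\int_0^\cdot\mathsf I_s\varphi(s,v_s)\psi(w_s)\,dB_s,
\]
with Borel functions $|\varphi|,|\psi|\le1$. Its moments of each order are bounded uniformly in $t,v,w$.

\emph{Step 1: $\Delta_M(\mathsf I)\to0$ as $M\to\infty$ for every iterated integral.} We have $\Delta_M(1)\le M^{-1/2}$. For a time integral, Minkowski's inequality with the weights $c_l\psi(w^l_s)$ gives $\Delta_M(\mathsf K)\le T\Delta_M(\mathsf I)$.

For a stochastic integral, let the superscript $l$ denote evaluation at $(v(r),w^l)$. Then $\mathsf K^l=\int\alpha^ldB$ with $\alpha^l=\mathsf I^l\varphi(\cdot,v)\psi(w^l)$. By martingale representation,
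\[
c_lc_m=\E[c_lc_m]+\int_0^Tz^{lm}dB,\qquad\E\int_0^T|z^{lm}|^2ds\le1,
\]
and $z^{lm}=z^{ml}$ does not depend on $r$. For fixed $r$, It\^o's formula and the It\^o isometry give
\[
\E[c_lc_m\mathsf K_t^l\mathsf K_t^m]=\E\int_0^t\big[z^{lm}(\alpha^l\mathsf K^m+\alpha^m\mathsf K^l)+c_lc_m\alpha^l\alpha^m\big]ds .
\]
Multiplying by $r_lr_m/M^2$ and summing, we get
\begin{align*}
\mathbf E\Big|\frac1M\sum_lr_lc_l\mathsf K^l_t\Big|^2=\frac1M\sum_m\mathbf E\int_0^tr_m\varphi(s,v_s)\Big\{&2\mathsf K_s^m\,\frac1M\sum_lr_lz_s^{lm}\psi(w^l_s)\mathsf I_s^l\\
&+c_m\alpha_s^m\,\frac1M\sum_lr_lc_l\psi(w^l_s)\mathsf I_s^l\Big\}ds .
\end{align*}
The second term is at most $C\Delta_M(\mathsf I)$ by the Cauchy--Schwarz inequality. In the first term, split $z^{lm}$ at a level $R\ge1$. The part with $|z^{lm}|\le R$ contributes at most $CR\Delta_M(\mathsf I)$, for the same reason. By H\"older's inequality with exponents $4/3$ and $4$, the remaining part contributes at most
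\[
2R^{-1/2}\max_{l,m}\mathbf E\int_0^T|z^{lm}|^{3/2}|\mathsf I^l\mathsf K^m|\,ds\le CR^{-1/2}.
\]
Thus $\Delta_M(\mathsf K)^2\le C(R\Delta_M(\mathsf I)+R^{-1/2})$, with $C$ independent of $M$ and $R$. Letting $M\to\infty$ and then $R\to\infty$ completes the induction.

\emph{Step 2: reduction to polynomials.} Elementary functions form an algebra, and each is a linear combination of products $\varphi(t,v)\psi(w)$. By It\^o's formula and induction on the degree, every polynomial $P(X)$ is a linear combination of iterated integrals. Hence $\Delta_M(P(X))\to0$.

Since $\beta,\gamma$ are bounded, $\sup_u\E e^{c|X_T^u|}<\infty$ for all $c$. Approximate $f$ on a large cube by a trigonometric polynomial bounded by $\|f\|_\infty+1$, and truncate its Taylor series. For any $\eta>0$ this gives a polynomial $P$ with $\sup_u\E|f(X^u_T)-P(X_T^u)|\le\eta$. Choosing $v(r)$ nearly optimal for each $r$, we find, for all $w^1,\dots,w^M$,
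\begin{equation}\label{rad}
\E_r\sup_{v\in\cU_i}\Big|\frac1M\sum_lr_l\,j(v,w^l)\Big|\le\eta+\Delta_M(P(X)).
\end{equation}

\emph{Step 3: symmetrization.} Draw $w^1,\dots,w^M$ independently from $\pi$. By the symmetrization inequality \cite[Lemma 2.3.1]{VW}, the expectation of the supremum in the statement is at most twice the expectation of the left side of \eqref{rad}. Take $\eta=\eps/4$, and then $M$ so large that $\Delta_M(P(X))\le\eps/4$. This choice does not depend on $\pi$, and some sample has the required property.
\end{proof}

\begin{lemma}[Deviations along the walk]\label{deviate}
Fix $M$. There are $\eps_n\to0$ such that, for all $w^1,\dots,w^M\in\cU^n_{-i}$, the function $F(v)=M^{-1}\sum_lj(v,w^l)$ satisfies
\[
\inf_{\cU_i^n}F\le\inf_{\cU_i}F+\eps_n .
\]
\end{lemma}

\begin{proof}
Constants may depend on $M$. All estimates are uniform in the $w^l$ and in $v$.

\emph{Step 1: passage to the random grid.} On $I_k$, the control $w^l$ equals a $\cG_k$-measurable variable $w_k^l$. For $\nu\in U_i$ put
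\[
\beta_k(\nu)=(\beta(kh,\nu,w_k^l))_{l\le M},\qquad\gamma_k(\nu)=(\gamma(kh,\nu,w_k^l))_{l\le M},\qquad\bar f(x)=\frac1M\sum_lf(x^l).
\]
For a predictable $U_i$-valued process $v$ on $[0,\infty)$, define $\Xi_0=0$ and
\[
\Xi_{k+1}=\Xi_k+\int_{I_k}\beta_k(v_t)\,dt+\int_{I_k}\gamma_k(v_t)\,dB_t .
\]
Replacing $t\in I_k$ by $kh$ changes $\beta$ and $\gamma$ only if $t$ is within $h+\max_k|\tau_k-kh|$ of one of their finitely many jump times. The change of horizon from $T$ to $\tau_n$ is also controlled by \eqref{doob}. Hence
\begin{equation}\label{grid}
F(v)=\E\bar f(\Xi_n)+o(1),\qquad\max_{k\le n}\E|\Xi_k|^2\le C .
\end{equation}

\emph{Step 2: the discrete problem.} Put $W_n=\bar f$ and
\[
W_k(x)=\min_{\nu\in U_i}\E\big[W_{k+1}(x+\beta_k(\nu)h+\gamma_k(\nu)\zeta_{k+1})\,\big|\,\cG_k\big].
\]
Each $W_k$ is a $\cG_k$-measurable random function, with the same bound and Lipschitz constant as $\bar f$. Let $\nu_k$ be $\cG_k$-measurable minimizers along the optimal discrete trajectory from $0$. Let $v^*=\nu_k$ on $I_k$ for $k<n$, and let $v^*$ be constant elsewhere. Its restriction to $[0,T]$ lies in $\cU_i^n$, and \eqref{doob} and \eqref{grid} give
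\begin{equation}\label{upper}
F(v^*)=W_0(0)+o(1).
\end{equation}

With $\chi_k=\zeta_{k+1}/\sqrt h\in\{\pm1\}$, write $W_{k+1}=\overline W_k+\chi_kQ_k$, where $\overline W_k$ and $Q_k$ are $\cG_k$-measurable. The Lipschitz bound gives $|W_k-\overline W_k|\le C\sqrt h$. For deterministic $x$, therefore,
\[
\E Q_k(x)^2=\E W_{k+1}(x)^2-\E\overline W_k(x)^2\le\E W_{k+1}(x)^2-\E W_k(x)^2+C\sqrt h .
\]
Summing over $k$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{Q}
\sup_x\ h\sum_{k<n}\E|Q_k(x)|\le Ch^{1/4}.
\end{equation}

\emph{Step 3: comparison of one step.} Let a superscript $\delta\le1$ denote convolution in $x$ with a smooth probability density supported in the ball of radius $\delta$. The derivatives of $\overline W{}_k^\delta$ and $Q_k^\delta$ up to order three are bounded by $C_\delta$. The increments do not depend on $x$, so for all $x$ and $\nu$,
\begin{equation}\label{dp}
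W_k^\delta(x)\le\E\big[W^\delta_{k+1}(x+\beta_k(\nu)h+\gamma_k(\nu)\zeta_{k+1})\,\big|\,\cG_k\big].
\end{equation}
Let $\E_k=\E[\,\cdot\,|\cF_{\tau_k}]$ and $S=\Xi_{k+1}-\Xi_k$. Since $\chi_k=h^{-1/2}\int_{I_k}dB$, the It\^o isometry and the moment bounds on $|I_k|$ give
\begin{align*}
\E_kS&=\E_k\int_{I_k}\beta_k(v_t)dt,&\E_k[SS^\top]&=\E_k\int_{I_k}\gamma_k\gamma_k^\top(v_t)dt+O(h^{3/2}),\\
\E_k|S|^3&=O(h^{3/2}),&\E_k[\chi_kS]&=h^{-1/2}\,\E_k\int_{I_k}\gamma_k(v_t)dt+O(h).
\end{align*}
Also $\E_k\chi_k=0$ and $\E_k[\chi_kSS^\top]=O(h)$. Define
\begin{align*}
\Theta_k(x,\nu)&=\nabla\overline W{}_k^\delta(x)\cdot\beta_k(\nu)+\tfrac12\gamma_k(\nu)^\top\nabla^2\overline W{}_k^\delta(x)\gamma_k(\nu)+h^{-1/2}\nabla Q_k^\delta(x)\cdot\gamma_k(\nu),\\
\operatorname{err}_k(x)&=h^{3/2}+h\big(|\nabla Q_k^\delta(x)|+|\nabla^2Q_k^\delta(x)|\big).
\end{align*}
For $\cF_{\tau_k}$-measurable $x$, Taylor's formula yields
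\begin{equation}\label{taylor}
\Big|\E_kW_{k+1}^\delta(x+S)-\overline W{}_k^\delta(x)-\E_k\int_{I_k}\Theta_k(x,v_t)\,dt\Big|\le C_\delta\operatorname{err}_k(x).
\end{equation}
The same expansion of the right side of \eqref{dp} shows that, for every $\nu\in U_i$,
\[
h\,\Theta_k(x,\nu)\ge W_k^\delta(x)-\overline W{}_k^\delta(x)-C_\delta\operatorname{err}_k(x).
\]
Insert this in \eqref{taylor} with $x=\Xi_k$, and use $\E_k|I_k|=h$. We obtain
\[
\E W^\delta_{k+1}(\Xi_{k+1})\ge\E W_k^\delta(\Xi_k)-2C_\delta\,\E\operatorname{err}_k(\Xi_k).
\]

\emph{Step 4: summation.} On $\{|\Xi_k|\le R\}$, the two derivatives of $Q_k^\delta$ at $\Xi_k$ are bounded by $C_\delta\int_{|x|\le R+1}|Q_k(x)|dx$. The complement has probability at most $CR^{-2}$. Summing over $k$ and using \eqref{Q}, we get
\[
\E\bar f(\Xi_n)\ge W_0(0)-C\delta-C_\delta(\sqrt h+R^{-2})-C_{\delta,R}h^{1/4}.
\]
Combine this with \eqref{grid} and \eqref{upper}. Let $n\to\infty$, then $R\to\infty$, and finally $\delta\to0$.
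\end{proof}

\begin{theorem}[Existence]\label{exist}
For every $\eps>0$ there is a lottery profile $\mu$ with $\cN_i(\mu)\le\eps$ and $\cR_i(\mu)\le\eps$ for all $i$. It can be chosen so that $\mu_i$ is a Dirac mass for every $i$ such that $J^i(\cdot,u_{-i})$ is convex for all $u_{-i}$.
\end{theorem}

\begin{proof}
By Theorem \ref{nec}, it suffices to make the Nash gaps arbitrarily small. Fix $\eps>0$. For each player choose $X$ and $f$ by Corollary \ref{reduce}, and then $M$ by Lemma \ref{sample}. Next choose $n$ so that $\eps_n\le\eps$ in Lemma \ref{deviate} for all players. This order is possible because $M$ does not depend on the opponents' lottery, and hence not on $n$.

By compactness and Lemma \ref{cont}, there are finite sets $\mathcal V_i\subset\cU_i^n$ with the following property: any element of $\cU_i^n$ can be replaced by an element of $\mathcal V_i$, changing $J^i$ by at most $\eps$ whatever the others do. By Nash's theorem \cite{Nash}, the finite game on $\prod_i\mathcal V_i$ has a mixed equilibrium $\mu$.

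Fix $i$, apply Lemma \ref{sample} to $\pi=\mu_{-i}$, and form $F$ from the resulting sample. Then $|J^i(v,\mu_{-i})-F(v)|\le2\eps$ for all $v\in\cU_i$. Consequently,
\[
J^i(\mu)\le\inf_{\cU_i^n}J^i(\cdot,\mu_{-i})+\eps\le\inf_{\cU_i^n}F+3\eps\le\inf_{\cU_i}F+4\eps\le\inf_{\cU_i}J^i(\cdot,\mu_{-i})+6\eps .
\]
This proves the first claim.

For the second, fix $\eta>0$ and add $\eta\|u_i\|^2_{\cL^2}$ to the cost of each convex player. This corresponds to adding $\eta|u_i|^2e_1(x)^2$ to $L^i$, so the hypotheses still hold. The gaps of any profile change by at most $C\eta$. Let $\mu$ be an $\eps'$-equilibrium of the modified game, with costs $J^i_\eta$. For a convex player, let $\bar u_i$ be the mean of $\mu_i$. Then
\[
\eta\int\|u_i-\bar u_i\|_{\cL^2}^2\,\mu_i(du_i)\le J^i_\eta(\mu)-J^i_\eta(\bar u_i,\mu_{-i})\le\eps' .
\]
All costs are bounded and uniformly continuous. Replacing these $\mu_i$ by $\delta_{\bar u_i}$ therefore changes every gap by a quantity that tends to zero with $\eps'$, for fixed $\eta$. Choose $\eta$ small, and then $\eps'$.
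\end{proof}

Theorems \ref{suff}, \ref{nec}, \ref{solv} and \ref{exist} together prove Theorem \ref{main}.

\begin{remark}\label{finite}
Lemmas \ref{sample} and \ref{deviate} do not use convexity of the $U_i$, and Corollary \ref{reduce} passes to subsets. Hence $\eps$-Nash equilibria in lotteries also exist when each player is restricted to a nonempty closed subset of $U_i$, such as an on/off switch. The one-dimensionality of $B$ is used in the binary scheme and in Lemma \ref{deviate}. We make no claim for several Brownian motions.
\end{remark}

\section{Examples: Heat Regulation and the Limits of the Result}

\subsection{A two-phase material}

Let $\rho=\rho^\pm>0$, $a=a^\pm(u_1)>0$ and $b=b^\pm(u_2)$ on $\R_\pm$, where $a^\pm,b^\pm$ are $C^1$ on compact intervals $U_1,U_2$. Consider
\begin{gather*}
dY=[\cA_uY+\alpha_1u_1+\alpha_2u_2]\,dt+\sigma_0(u_1,u_2)\alpha_0\,dB,\qquad Y(0)=\xi,\\
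J^i(u)=\E\Big[\|Y(T)-y_i\|^2+\gamma_i\int_0^Tu_i^2dt\Big],
\end{gather*}
with $\xi,\alpha_j,y_i\in\HH$, $\sigma_0\in C^1$ and $\gamma_i\ge0$. Hypotheses \ref{h1}--\ref{h3} hold. Theorem \ref{exist} gives $\eps$-equilibria in lotteries for every horizon, every contrast between the phases and every pair of targets. If $a^\pm,b^\pm$ are constant and $\sigma_0$ is affine, the costs are convex, and the $\eps$-equilibria can be taken pure.

\subsection{Pure approximate equilibria with a controlled conductivity}\label{sec:hidden}

Let $\cA=\frac\rho2\frac d{dx}(a_0\frac d{dx})$, with $\rho,a_0$ measurable and bounded between positive constants. Let $U_1\subset(0,\infty)$ and $U_2\subset[0,\infty)$ be nondegenerate compact intervals. Player 1 scales the conductivity and player 2 operates a heater with profile $\alpha\in\HH\setminus\{0\}$:
\begin{gather*}
dY=(u_1\cA Y+u_2\alpha)\,dt+\sigma_0Y\,dB,\qquad Y(0)=\alpha,\\
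J^1=\E\Big[\|Y(T)\|^2+\gamma_1\int_0^Tu_1^2dt\Big],\qquad J^2=\E\int_0^T\big(\|Y-y_2\|^2+\gamma_2u_2^2\big)dt .
\end{gather*}
Here $\sigma_0\in\R$, $y_2\in\HH$ and $\gamma_i\ge0$. The state is affine in $u_2$, so $J^2$ is convex in $u_2$.

Put $\mathcal E_t=\exp(\sigma_0B_t-\sigma_0^2t/2)$, $A_s=\int_s^Tu_1dt$ and $m(ds)=\delta_0(ds)+u_2(s)ds$. Then $Y(T)=\int\mathcal E_T\mathcal E_s^{-1}e^{A_s\cA}\alpha\,m(ds)$. If $\pi$ is the spectral measure of $-\cA$ at $\alpha$, then
\[
\|Y(T)\|^2=\iiint\frac{\mathcal E_T^2}{\mathcal E_s\mathcal E_r}\,e^{-z(A_s+A_r)}\,\pi(dz)\,m(ds)\,m(dr).
\]
This is positive, and it is convex in $u_1$. Thus (C1) holds for both players. The condition $\cR_1=\cR_2=0$ is necessary and sufficient for a pure Nash equilibrium, and pure $\eps$-equilibria exist on every horizon.

Condition (C2), however, fails for player 1 at every control. Indeed, $\cH^1$ is affine in $y$, with slope $\nu\cA p^1+\sigma_0q^1$ at the control value $\nu$. Joint convexity would give $2\cH^1(0,\frac{\nu+\nu'}2)\le\cH^1(y,\nu)+\cH^1(-y,\nu')$ for all $y\in V$. This forces $\cA p^1=0$, and so $p^1=0$, almost everywhere. That contradicts the continuity of $p^1$ and $p^1(T)=2Y(T)\ne0$. The sufficient principle of \cite{AZ} therefore does not apply to this game.

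\subsection{What cannot be improved}

In the first two examples take $\rho=a=1$, $b=0$, and
\[
\alpha(x)=2^{-1/2}\operatorname{sech}x,\qquad\kappa_0(x,y)=-\tfrac12(1-2\operatorname{sech}^2x)\,y .
\]
Then $\|\alpha\|=1$ and $\frac12\alpha''+\kappa_0(\cdot,\alpha)=0$.

\begin{Example}[Randomization is needed]
Let $U_i=[-1,1]$, $\kappa=\kappa_0+(u_1-u_2)\alpha$, $\sigma=\xi=L^i=0$ and $g^1=y^2=-g^2$. Then $Y=X\alpha$ with $X_t=\int_0^t(u_1-u_2)ds$. For pure $u$, player 1 can copy $u_2$, so $\cN_1(u)=\E X_T^2$. One of the deviations $u_2\equiv\pm1$ makes the second moment at least $T^2$, so $\cN_2(u)\ge T^2-\E X_T^2$. Hence $\cN_1(u)+\cN_2(u)\ge T^2$.
\end{Example}

\begin{Example}[One cannot take $\eps=0$, even under joint convexity]
Barlow \cite{Bar} constructed a bounded continuous $\Sigma:\R\to(0,\infty)$ and a point $x_0$ such that
\begin{equation}\label{barlow}
dX=\Sigma(X)\,dB,\qquad X_0=x_0,
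\end{equation}
has uniqueness in law but no strong solution. Since $B=\int\Sigma(X)^{-1}dX$, the joint law of $(X,B)$ is unique too. Solutions adapted to $B$ on finite intervals are therefore consistent with one another. Hence there is a horizon $T$ on which no such solution exists.

Let $U_1=U_2=[0,c]$ with $c>\sup\Sigma$. Choose a smooth function $\psi(z,\nu)$, bounded with all its derivatives, that has the same sign as $\nu-\Sigma(z)$. It is obtained by summing bump functions with rapidly decreasing weights on the two open sets $\{\pm(\nu-\Sigma(z))>0\}$. Put
\[
\ell^1(z,u)=\tfrac12(u_1-u_2)^2+u_1\psi(z,u_2)+K(z^2+u_2^2),\qquad\ell^2(z,u)=\tfrac12(u_2-u_1)^2 .
\]
Take $\kappa=\kappa_0$, $\sigma=u_2\alpha$, $\xi=x_0\alpha$, $g^i=0$ and $L^i=\alpha(x)^2\ell^i(y/\alpha(x),u)$. Hypotheses \ref{h1}--\ref{h3} hold. We have $\partial^2_{u_1}\ell^1=1$, and the second derivatives of the terms not involving $K$ are bounded. Thus $\ell^1$ is jointly convex for large $K$. Since the dynamics are affine, both Hamiltonians are then jointly convex in $(y,u_1,u_2)$.

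The state is $Y=X\alpha$ with $X=x_0+\int u_2\,dB$, and $J^i=\E\int_0^T\ell^i(X,u)dt$. Each cost is strictly convex in the player's own control, so an exact equilibrium in lotteries must be pure. The best replies are
\[
u_2=u_1,\qquad u_1=\operatorname{proj}_{[0,c]}\big(u_2-\psi(X,u_2)\big).
\]
Since $0<\Sigma<c$, these force $u_2=\Sigma(X)$. Then $X$ is an adapted solution of \eqref{barlow} on $[0,T]$, a contradiction. So the game has no exact equilibrium. By Theorem \ref{suff}, no pure control has $\cR_1=\cR_2=0$ either.
\end{Example}

\begin{Example}[Boundedness is needed]
Let $U_1=U_2=\R$, with square-integrable controls, and take $J^1=\|u_1-u_2\|_{\cL^2}^2$ and $J^2=\|u_2-u_1-1\|_{\cL^2}^2$. For a lottery profile with means $\bar u_1,\bar u_2$, the best replies are $\bar u_2$ and $\bar u_1+1$. Hence
\[
\cN_1+\cN_2\ge\|\bar u_1-\bar u_2\|_{\cL^2}^2+\|\bar u_2-\bar u_1-1\|_{\cL^2}^2\ge T/2 .
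\]
\end{Example}

\begin{thebibliography}{99}\small
\bibitem{AZ} N. Agram, E. Zougar, Nonzero-sum stochastic differential games for controlled convection-diffusion SPDEs, arXiv:2604.02998 (2026).
\bibitem{Ant} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993).
\bibitem{Bar} M. T. Barlow, One-dimensional stochastic differential equations with no strong solution, \emph{J. London Math. Soc.} (2) 26 (1982).
\bibitem{BH} E. Bayraktar, H. Horikawa, Quantitative convergence rates for extended mean field games with volatility control, arXiv:2601.07028 (2026).
\bibitem{Ben} A. Bensoussan, Stochastic maximum principle for distributed parameter systems, \emph{J. Franklin Inst.} 315 (1983).
\bibitem{BG} V. S. Borkar, M. K. Ghosh, Stochastic differential games: occupation measure based approach, \emph{J. Optim. Theory Appl.} 73 (1992).
\bibitem{BLQ} R. Buckdahn, J. Li, M. Quincampoix, Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition, \emph{Ann. Probab.} 42 (2014).
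\bibitem{CFVZ} I. Ciotir, N. Forcadel, P. Visconti, H. Zidani, Optimality conditions for control systems governed by monotone stochastic evolution equations, arXiv:2512.20505 (2025).
\bibitem{Del} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002).
\bibitem{DM} K. Du, Q. Meng, A maximum principle for optimal control of stochastic evolution equations, \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{FHT} M. Fuhrman, Y. Hu, G. Tessitore, Stochastic maximum principle for optimal control of SPDEs, \emph{Appl. Math. Optim.} 68 (2013).
\bibitem{Ham} S. Hamad\`ene, Backward-forward SDE's and stochastic differential games, \emph{Stochastic Process. Appl.} 77 (1998).
\bibitem{HS} C. Hao, J. Shi, An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games, arXiv:2608.04386 (2026).
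\bibitem{HL} T. Hua, P. Luo, A unified approach to global solvability for FBSDEs with diagonal generators, arXiv:2211.00913 (2022).
\bibitem{Kif} Y. Kifer, Error estimates for binomial approximations of game options, \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem{Kry} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, \emph{Electron. J. Probab.} 4 (1999).
\bibitem{LMM} R. Lipton, E. Markakis, A. Mehta, Playing large games using simple strategies, \emph{Proc. 4th ACM Conference on Electronic Commerce} (2003).
\bibitem{LR} W. Liu, M. R\"ockner, \emph{Stochastic Partial Differential Equations: An Introduction}, Springer, 2015.
\bibitem{LZ} Q. L\"u, X. Zhang, \emph{General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions}, Springer, 2014.
\bibitem{MY} J. Ma, J. Yong, Approximate solvability of forward--backward stochastic differential equations, \emph{Appl. Math. Optim.} 45 (2002).
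\bibitem{Nash} J. Nash, Non-cooperative games, \emph{Ann. of Math.} 54 (1951).
\bibitem{OPZ} B. {\O}ksendal, F. Proske, T. Zhang, Backward stochastic partial differential equations with jumps and application to optimal control of random jump fields, \emph{Stochastics} 77 (2005).
\bibitem{Sir} M. S\^irbu, On martingale problems with continuous-time mixing and values of zero-sum games without Isaacs condition, arXiv:1307.4686 (2013).
\bibitem{VW} A. W. van der Vaart, J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{Zhou} X. Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, \emph{SIAM J. Control Optim.} 36 (1998).
\end{thebibliography}

\end{document}
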